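\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Functional Lagged Regression with One Noisy Reading per Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In functional lagged regression a scalar time series is a linear filter of a latent series of curves, plus a disturbance. Existing methods for sparse data estimate the spectral density of the curves, and therefore need repeated readings on a curve and uncorrelated measurement errors. We study what can be learnt when no curve is read twice, most curves may not be read at all, and the errors are only known to be centred given the response. For regressors with an exponential moment and rapidly decaying cumulants we prove a dichotomy. If the regressor has no Gaussian factor, a Baire-generic two-sided filter is identified. If it has one, no filter with full spectral support is identified. For invertible linear regressors with Gaussian scale-mixture innovations, a nonzero filter is identified if and only if the innovations are not Gaussian and an observability condition holds. The proofs use the scalar response as an instrument for the whole functional regressor. They lead to a Tikhonov estimator that needs no spectral density and is consistent in these identified cases, for smooth and decaying filters under weak dependence. For the scale-mixture regressors we also determine the minimax exponent, assuming moments of all orders, white Gaussian disturbances, well-spread locations and polynomial observability. The rate is polynomial in the number of readings.
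\end{abstract}

\tableofcontents

\section{Introduction}

Recovering a linear filter from its input and its output is a founding problem of time series analysis \citep{brillinger}. In the functional version the input $\{X_t\}$ is a stationary sequence of curves in $\HH=L^2[0,1]$, the output $\{Z_t\}$ is scalar, and
\begin{equation}\label{eq:model}
Z_t=\sum_{k\in\ZZ}\ip{b_k}{X_{t-k}}+e_t,\qquad t\in\ZZ .
\end{equation}
The unknown is the filter $b=(b_k)$, an infinite sequence of functions.

The classical solution divides the cross-spectral density by the spectral density of the input. For completely observed curves, \citet{hkk} regularise this division by truncation and \citet{pham} by a ridge. \citet{rubin} show that both remain consistent when each curve is seen through a few noisy readings. Their assumptions include that a positive proportion of the curves is read at least twice, that the locations are independent over time, and that the measurement errors are independent. For independent curves and a single lag, \citet{yan} obtain minimax prediction rates at every sampling frequency, again from within-curve pairs of readings with independent errors.

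Such assumptions make the product of two readings an unbiased estimate of an autocovariance, and they supply products at every lag and every pair of locations. They fail for a single moving sensor, for occasional spot measurements, and for errors that persist from day to day. This paper asks whether the filter itself needs them. Outside the Gaussian case, it often does not.

Our approach never multiplies two readings. Isolated readings reveal the conditional mean of $X_0$ given the response series. From this we build a linear equation $\KK b=z$, in which nonlinear functions of three response values serve as instruments. The question is then whether a scalar series can instrument infinitely many directions at infinitely many lags. We prove four results, under assumptions stated in Section~\ref{sec:results}.
\begin{enumerate}
\item For regressors with an exponential moment and rapidly decaying cumulants, a Gaussian factor is the only obstruction to identifying a Baire-generic filter (Theorem~\ref{thm:generic}). No linear structure or independence of scores is assumed.
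\item For invertible linear regressors with Gaussian scale-mixture innovations, we decide identification for every nonzero filter (Theorem~\ref{thm:obs}). It holds exactly when the innovations are not Gaussian and their covariances with the response span a dense subspace of $\HH$.
\item Whenever $\KK$ is injective, a convex Tikhonov estimator is consistent for smooth and decaying filters under weak dependence (Theorem~\ref{thm:cons}). The locations need only fill out $[0,1]$, and the readings may be arbitrarily far apart in time.
\item For the regressors in item 2, the minimax rate from $n$ readings is $n^{-\beta/(2\beta+2\nu+1)+o(1)}$ (Theorem~\ref{thm:rate}). Here $\beta$ is the smoothness of the filter and $\nu$ is a polynomial degree of observability. We assume all moments, white Gaussian disturbances and well-spread locations. Proposition~\ref{prop:random} computes $\nu$ for almost every impulse response drawn from a Gaussian series with polynomial weights.
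\end{enumerate}
The negative statements and the lower bound concern the same wide class of errors as the positive ones, namely errors centred given the response.

That non-normality can identify a regression with errors in variables goes back to \citet{geary} and \citet{reiersol}. \citet{bekker} and \citet{benmoshe} give necessary and sufficient conditions for finitely many static regressors. We borrow from the latter the use of logarithmic characteristic functions and the transfer of a Gaussian component into the disturbance. Instruments made from the response appear in \citet{lewbel}, and the part played by a random scale recalls \citet{rigobon}. For dynamic systems, \citet{anderson} and \citet{green} describe the ambiguity left by second moments, while \citet{akaike}, \citet{delopoulos} and \citet{tugnait} resolve it by higher cumulants. The noisy input there is finite-dimensional and completely recorded. For functional regressors with a single lag, \citet{chakraborty} admit errors with banded covariance. \citet{chen} admit errors that are white in time, using neighbouring curves as instruments. Neither device is available under our assumptions. To our knowledge, the four results above are the first on an infinite-dimensional two-sided filter in this setting.

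Section~\ref{sec:model} sets out the model, the estimating equation and the estimator. Section~\ref{sec:results} states the theorems and Section~\ref{sec:disc} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

\section{Model and estimation methodology}\label{sec:model}

\subsection{Regression model and observation scheme}

Let $\ell^1$ be the space of filters $d=(d_k)_{k\in\ZZ}$ with $d_k\in\HH$ and $\|d\|_1=\sum_k\|d_k\|<\infty$. We write $(d*X)_t=\sum_k\ip{d_k}{X_{t-k}}$, and use $*$ for other convolutions too. The transfer function of $d$ is $\tilde d(\omega)=\sum_kd_ke^{-\I k\omega}$. We say that $d$ has \emph{full spectral support} if $\tilde d$ vanishes on no interval. The signal in \eqref{eq:model} is $S=b*X$.

The data are the response $Z=\{Z_t\}$ and the readings
\begin{equation}\label{eq:obs}
Y_i=X_{t_i}(x_i)+\epsilon_i,\qquad i=1,2,\dots .
\end{equation}
The design $(t_i,x_i)$ is deterministic. A random design independent of $(X,e)$ is handled by conditioning. The following assumptions are in force throughout.
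\begin{itemize}
\item[(A1)] The measurable field $\{X_t(x)\}$ is centred and strictly stationary in $t$. The kernels $R_h(x,x')=\E[X_h(x)X_0(x')]$ are continuous, and $\sum_h\|R_h\|_\infty<\infty$.
\item[(A2)] The filter $b$ lies in $\ell^1$. The disturbance $\{e_t\}$ is independent of $\{X_t\}$. It is the sum of a centred i.i.d.\ sequence with finite variance and an independent centred stationary Gaussian sequence. Either part may vanish.
\item[(A3)] $\E[\epsilon_i\mid Z]=0$ for every $i$.
\end{itemize}
Assumption (A3) allows any dependence among the errors.

In statements about identification, the whole series $Z$ is observed and the design is any fixed infinite list whose locations $x_i$ are dense in $[0,1]$. The filter is \emph{identified} if every model that satisfies (A1)--(A3) and gives the same law to $(Z,Y_1,Y_2,\dots)$ has the same filter. The competing models need not satisfy any of the later assumptions.

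\subsection{The response as its own instrument}

Fix $r_0>0$ with $12r_0\,\E|Z_0|\le1$. For a three-element set $A\subset\ZZ$, let $\mathcal U_A$ be the cube of real sequences $u$ that vanish outside $A$ and satisfy $|u_s|\le r_0$. Let $\|\cdot\|_A$ be the $L^2$ norm for the uniform probability on $\mathcal U_A$. Put
\[
\chi_t(u)=\exp\Big(\I\sum_su_sZ_{t+s}\Big),\qquad \varphi(u)=\E\chi_0(u),\qquad \E_u[W]=\frac{\E[W\chi_0(u)]}{\varphi(u)} .
\]
On $2\,\mathcal U_A$ we have $|\varphi-1|\le1/2$, so the ratio is well defined.

Let $u^\circ$ be $u$ with every entry except $u_0$ set to zero. The contrast
\[
\CC f(u)=f(2u)-2f(u)-f(2u^\circ)+2f(u^\circ)
\]
annihilates linear functions of $u$ and functions of $u_0$ alone. These are exactly the forms in which the two parts of the disturbance enter $\E_u[Z_0]$. On the union of the cubes define
\[
\KK d(u)=\CC\,\E_u[(d*X)_0],\qquad z(u)=\CC\,\E_u[Z_0].
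\]

\begin{proposition}\label{prop:eq}
\textup{(a)} The law of the data determines $\KK$ and $z$, and $\KK b=z$. Hence $b$ is identified if $\KK$ is injective on $\ell^1$.

\textup{(b)} Suppose that $d\in\ell^1$ satisfies $\E[(d*X)_0\mid Z]=0$, and that $\tilde b$ and $\tilde d$ are both nonzero at some frequency. Then $b$ is not identified.
\end{proposition}

\subsection{Nonparametric estimation of the filter}\label{sec:est}

Let $(\psi_j)_{j\ge1}$ be the cosine basis of $\HH$. Fix $\beta>1/2$ and $\gamma>2$, and set
\[
\|y\|_{(\beta)}^2=\sum_jj^{2\beta}\ip{y}{\psi_j}^2,\qquad \|d\|_\WW^2=\sum_k(1+|k|)^{2\gamma}\|d_k\|_{(\beta)}^2 .
\]
The filters of finite norm form a Hilbert space $\WW$ whose closed balls are compact in $\ell^1$.

Suppose we have $n$ readings at distinct times $t_1,\dots,t_n$. Partition $[0,1]$ into intervals $I_i$ with $x_i$ in the closure of $I_i$, and put
\[
\Delta=\max_i|I_i|,\qquad L=\lceil\Delta^{-1/(2\gamma-1)}\rceil .
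\]
For i.i.d.\ locations with a density bounded below, $\Delta=O_p(n^{-1}\log n)$. The response must be recorded within distance $2L$ of each $t_i$.

With weights in the manner of \citet{gasser}, we estimate $\varphi$, $\mu^Z=\E[Z_0\chi_0]$ and $\mu_k^X=\E[X_{-k}\chi_0]=\E[X_0\chi_k]$ by
\[
\hat\varphi=\sum_i|I_i|\chi_{t_i},\qquad
\hat\mu^Z=\sum_i|I_i|Z_{t_i}\chi_{t_i},\qquad
\hat\mu_k^X=\sum_iY_i\,\chi_{t_i+k}\mathbf 1_{I_i}.
\]
Let $\bar\varphi=\hat\varphi$ where $|\hat\varphi|\ge1/4$, and $\bar\varphi=1$ elsewhere. Extending the inner product bilinearly to complex functions, define
\[
\hat N_d(u)=\frac1{\bar\varphi(u)}\Big\{\hat\mu^Z(u)-\sum_{|k|\le L}\ip{d_k}{\hat\mu^X_k(u)}\Big\}.
\]
Write $|f|_L=\max_{A\subset[-L,L]}\|f\|_A$. For an integer $p\ge2$, which will index a moment assumption, the estimator is
\begin{equation}\label{eq:est}
\hat b=\argmin_{d\in\WW}\Big\{|\CC\hat N_d|_L^2+\rho^2\|d\|_\WW^2\Big\},\qquad \rho=L^{3/p}\Delta^{1/2}.
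\end{equation}
The criterion is continuous and strongly convex, so the minimiser exists and is unique. It is a penalised method of moments with a continuum of conditions \citep[cf.][]{carrasco}.

\section{Identification and asymptotic results}\label{sec:results}

We begin with general regressors.
\begin{itemize}
\item[(B1)] $\E\exp(\varepsilon\|X_0\|)<\infty$ for some $\varepsilon>0$. For every $r\ge1$,
\[
\sup_{\|y_j\|\le1}\big|\cum(\ip{y_0}{X_{s_0}},\dots,\ip{y_r}{X_{s_r}})\big|
\]
decays faster than every power of $\max_{i,j}|s_i-s_j|$.
\end{itemize}
Let $\mathcal L$ be the closed linear span in $L^2(\Prob)$ of the variables $\ip y{X_t}$. We say that $X$ has a \emph{Gaussian factor} if there is a nonzero $d\in\ell^1$ such that $U=d*X$ is a Gaussian process, possibly zero, and is independent of $\mathcal L\ominus\mathcal G$. Here $\mathcal G$ is the closed linear span of $\{U_t\}$. For example, a bounded regressor with injective spectral density operators has no Gaussian factor.

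\begin{theorem}\label{thm:generic}
Assume \textup{(A1)--(A3)} and \textup{(B1)}.

\textup{(a)} If $X$ has no Gaussian factor, then for every $b$ in a dense $G_\delta$ subset of $\ell^1$, the operator $\KK$ is injective on $\ell^1$ and $b$ is identified. The same holds for every $b$ in a dense $G_\delta$ subset of $\WW$.

\textup{(b)} If $X$ has a Gaussian factor, then no filter with full spectral support is identified.
\end{theorem}

The competing models built for part (b) have injective spectral density operators whenever $X$ does. Thus the usual non-collinearity condition does not repair the failure.

For the next class of regressors, identification can be decided filter by filter.
\begin{itemize}
\item[(B2)] $X_t=\sum_l\Psi_l\xi_{t-l}$, where the operators $\Psi_l$ are summable in norm and have a norm-summable convolution inverse. The innovations are $\xi_t=V_t^{1/2}G_t$. The $G_t$ are i.i.d.\ centred Gaussian in $\HH$ with covariance $\Gamma$. The $V_t>0$ are i.i.d.\ and independent of $\{G_t\}$, with $\E V_0=1$ and $\E V_0^2<\infty$.
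\end{itemize}
This covers invertible functional ARMA processes with Gaussian, Laplace or Student innovations, the last with more than four degrees of freedom. Put $(\Psi^\star d)_m=\sum_k\Psi_{m-k}^*d_k$. Then $\Psi^\star$ is an automorphism of $\ell^1$ and $d*X=(\Psi^\star d)*\xi$. The impulse response of $Z$ to the innovations, and the associated covariances, are
\[
c=\Psi^\star b,\qquad g_m=\E[Z_m\xi_0]=\Gamma c_m .
\]

\begin{theorem}\label{thm:obs}
Assume \textup{(A1)--(A3)}, \textup{(B2)} and $b\neq0$. The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $b$ is identified;
\item[\textup{(ii)}] $\KK$ is injective on $\ell^1$;
\item[\textup{(iii)}] $V_0$ is not constant and the span of $\{g_m\}_{m\in\ZZ}$ is dense in $\HH$.
\end{itemize}
\end{theorem}

As an example, let $X_t=\mathcal AX_{t-1}+\xi_t$ with $\|\mathcal A\|<1$ and $\Gamma$ injective, and let $Z_t=\ip{b_0}{X_t}+e_t$. Then $c_m=(\mathcal A^*)^mb_0$ for $m\ge0$. The span in (iii) is dense whenever these vectors span a dense subspace, which is the observability condition of \citet{kalman}. This holds if $\mathcal A$ is compact and self-adjoint with simple eigenvalues and $b_0$ is orthogonal to no eigenfunction. By contrast, (iii) fails for a finite moving average combined with a finite filter.

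For estimation we use the dependence coefficients of \citet{wu}.
\begin{itemize}
\item[(C1)] $(X_t,e_t)$ is a fixed measurable function of $(\zeta_{t+j})_{j\in\ZZ}$, for an i.i.d.\ sequence $\{\zeta_j\}$. Let a prime denote replacement of $\zeta_0$ by an independent copy. Then
\[
\sup_x\|X_0(x)\|_{L^{2p}}+\|e_0\|_{L^{2p}}+\sum_t\Big(\sup_x\|X_t(x)-X_t'(x)\|_{L^{2p}}+\|e_t-e_t'\|_{L^{2p}}\Big)\le K_p .
\]
Moreover $\E|X_0(x_1)-X_0(x_2)|^2\le K_p|x_1-x_2|$ for all $x_1,x_2\in[0,1]$.
\item[(C2)] $\|\sum_{i\le n}w_i\epsilon_if_i(Z)\|_{L^p}\le K_p(\sum_iw_i^2)^{1/2}$ for all $n$, all real $w_i$ and all real measurable $f_i$ bounded by one.
\end{itemize}
For $p=2$, (C2) holds if the errors are independent of $Z$ and their covariance matrices have bounded eigenvalues.

\begin{theorem}\label{thm:cons}
Assume \textup{(A1)--(A3)}, and \textup{(C1)--(C2)} for some $p\ge2$. Let $b\in\WW$ and let $\KK$ be injective on $\WW$. For any sequence of designs as in Section~\ref{sec:est} with $\Delta\to0$,
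\[
\sum_{k\in\ZZ}\|\hat b_k-b_k\|=o_p(1).
\]
\end{theorem}

The rate depends on how well the vectors $g_m$ span $\HH$. We measure this by a two-sided condition of the kind used in nonparametric instrumental regression \citep{chenreiss}. For some $\nu\ge\beta$, some $K_0$ and all large integers $J$, assume the following.
\begin{itemize}
\item[(D1)] For every $y\in\HH$,
\[
\|y\|\le K_0J^{\nu}\Big(\sum_{|m|\le K_0J}\ip y{g_m}^2\Big)^{1/2}+K_0J^{-\beta}\|y\|_{(\beta)} .
\]
\item[(D2)] The span of $\{\psi_j:j\le K_0J\}$ has a $J$-dimensional subspace on which $\sum_m\ip y{g_m}^2\le K_0J^{-2\nu}\|y\|^2$.
\end{itemize}

Fix a non-constant $V_0$ with all moments finite. Fix $\Gamma$ with $\E|G_0(x)-G_0(x')|^2=O(|x-x'|)$, and fix $c\in\WW$ such that (D1)--(D2) hold. Let the $e_t$ be i.i.d.\ $N(0,\sigma_e^2)$ with $\sigma_e>0$. These choices fix the law of the response, but none of them is used by the estimator beyond the choice of $r_0$.

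Let $\mathcal M$ be the class of all models with these ingredients that satisfy (A1)--(A3), (B2), and (C1)--(C2) for every $p\ge2$ with given constants $K_p$, and in which both $\Psi$ and its inverse obey
\begin{equation}\label{eq:Psi}
\sum_l(1+|l|)^\gamma\big(\|\Psi_l\|+\|\Psi_l^*\|_{(\beta)\to(\beta)}\big)\le K_1 .
\end{equation}
The dynamics $\Psi$, the filter $b=(\Psi^\star)^{-1}c$ and the errors vary over $\mathcal M$.

\begin{theorem}\label{thm:rate}
Let $\mathsf r=\beta/(2\beta+2\nu+1)$, and consider designs with $n$ readings at distinct times.

\textup{(a)} Suppose $\Delta=n^{-1+o(1)}$. For every $\eta>0$, the estimator \eqref{eq:est} with $p$ sufficiently large satisfies
\[
\sup_{\mathcal M}\Prob\big(\|\hat b-b\|_1>n^{-\mathsf r+\eta}\big)\to0 .
\]

\textup{(b)} Suppose the constants $K_1,K_2,\dots$ are sufficiently large. There is $\kappa>0$ such that, for all large $n$ and every design,
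\[
\inf_{\check b}\sup_{\mathcal M}\Prob\big(\|\check b-b\|_1\ge\kappa n^{-\mathsf r}\big)\ge\tfrac12 .
\]
The infimum is over all estimators based on the readings and the entire series $Z$.
\end{theorem}

The proof of (b) remains valid when the $n$ contaminated curves are revealed in full. Against this class of errors, therefore, one reading per curve achieves the same exponent as the whole noisy curve.

Conditions (D1)--(D2) are typical of impulse responses with polynomial decay, in the following sense.

\begin{proposition}\label{prop:random}
Let $\Gamma\psi_j=\lambda_j\psi_j$ with $\lambda_j\asymp j^{-\alpha}$ and $\alpha\ge2$. For $\beta_1>\beta$ and $\gamma_1>\gamma$ let
\[
c_m=(1+|m|)^{-\gamma_1-1/2}\sum_jj^{-\beta_1-1/2}N_{mj}\psi_j ,
\]
where the $N_{mj}$ are independent standard normal. Almost surely, $c\in\WW$ and \textup{(D1)--(D2)} hold with $\nu=\alpha+\beta_1+\gamma_1+1/2$. The exponent in Theorem~\ref{thm:rate} is then
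\[
\mathsf r=\frac{\beta}{2(\alpha+\beta+\beta_1+\gamma_1+1)} .
\]
\end{proposition}

\section{Discussion}\label{sec:disc}

Each shock to the regressor leaves a trace in several consecutive responses. Second moments add up the traces of all shocks. In the setting of Theorem~\ref{thm:obs}, a random scale makes it possible to separate them by the date of the shock, and Lemma~\ref{lem:stable} shows that this separation is stable. The remaining ill-posedness is that of recovering a vector $y$ from the numbers $\ip y{g_m}$. A slowly decaying impulse response is thus a source of information.

Fast decay has a corresponding cost. If $g_m$ decays geometrically, then (D1) fails. Indeed, for large $M$, a unit vector in the span of $\psi_1,\dots,\psi_{2M+2}$ orthogonal to $g_m$ for $|m|\le M$ violates inequality \eqref{eq:interp} below. For an observable autoregression with a finite filter we therefore prove identification and, under the assumptions of Theorem~\ref{thm:cons}, consistency, but no rate.

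Three further limits should be noted. The negative results use the breadth of (A2) and (A3), and more may be identifiable if the errors are known to be independent. Theorem~\ref{thm:rate} determines the exponent only, and the estimator does not adapt to $\beta$ or $\gamma$. Finally, we have not studied finite-sample performance.

\appendix
\section{Proofs of formal statements}\label{sec:proofs}

The letter $C$ denotes constants that may change from line to line, and $\delta$ is the unit for convolution.

\subsection{Proof of Proposition \ref{prop:eq}}

(a) By (A3) and stationarity, $\E[Y_i\chi_{t_i+k}(u)]=\E[X_0(x_i)\chi_k(u)]$. The right side is continuous in the location by (A1), and the $x_i$ are dense. So the data determine every $\mu^X_k$, and hence $\KK$. They clearly determine $z$.

By independence, $\varphi$ is the product of the characteristic functions of the signal, of the Gaussian part $e^G$ of the disturbance, and of the individual i.i.d.\ terms. No factor vanishes on $2\,\mathcal U_A$. Cancelling common factors gives
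\[
\E_u[e_0]=f(u_0)+\I\sum_su_s\E[e^G_0e^G_s]
\]
for some function $f$. Thus $\CC\,\E_u[e_0]=0$, which is $\KK b=z$. The same cancellation shows that, for integrable functions $W$ of $X$,
\begin{equation}\label{eq:cancel}
\E_u[W]=\frac{\E[We^{\I u\cdot S}]}{\E[e^{\I u\cdot S}]},\qquad u\cdot S=\sum_su_sS_s .
\end{equation}

(b) Rescale $d$ so that $\|d\|_1<1$, and put $U=d*X$. Choose $\omega$ and a basis function $\psi$ with $\ip{\tilde b(\omega)}\psi\ne0$ and $\tilde d(\omega)\ne0$. Let $f_k=\ip{b_k}\psi$ and $f'_k=\ip{d_k}\psi$. Since $\sum_k|f_k'|<1$, the sequence $\delta+f'$ has a summable convolution inverse. Define
\[
W=(\delta+f')^{-1}*U,\qquad X^\dagger_t=X_t-W_t\psi,\qquad b^\dagger=b+f*d .
\]
Then $d*X^\dagger=U-f'*W=W$. It follows that $b^\dagger*X^\dagger=S-f*W+f*W=S$.

The series $X^\dagger$ satisfies (A1) and is independent of $e$. The same $Y_i$ are readings of $X^\dagger$ with errors $\epsilon_i+W_{t_i}\psi(x_i)$, and these are centred given $Z$. Finally $b^\dagger\ne b$ by the choice of $\omega$. As $X^\dagger$ is an invertible filter of $X$, injectivity of the spectral density is preserved. \qed

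\subsection{Proof of Theorem \ref{thm:generic}}

(a) Let $\ell_0^\infty$ be the space of $\HH$-valued sequences tending to zero, with the supremum norm. Its dual is $\ell^1$. For $r\ge2$ and $v,v'\in\ell^1$ define
\[
\Lambda_r(v,v')=\Big(\cum\big(X_{-k},(v*X)_0,(v'*X)_0,\dots,(v'*X)_0\big)\Big)_{k\in\ZZ},
\]
with $r-1$ copies of $v'$. This comes from a bounded multilinear map on $\ell^1$. By (B1) it lies in $\ell^\infty_0$ for finitely supported filters, and by continuity for all filters.

\emph{Step 1: the vectors $\Lambda_r(v,v)$ span a dense subspace of $\ell^\infty_0$.} Otherwise some nonzero $d\in\ell^1$ annihilates all of them. Put $U=d*X$. Polarisation and stationarity give
\[
\cum(U_t,W_1,\dots,W_r)=0\qquad(r\ge2)
\]
for all $W_j$ of the form $(v*X)_0$. In particular $U$ is Gaussian. On $\mathcal G$, convergence in $L^2$ then implies convergence in every $L^q$. So the identity persists when $U_t$ is replaced by any $G\in\mathcal G$ and elements of $\mathcal G$ are added to the $W_j$.

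Let $N$ be the residual of some $(v*X)_0$ after projection on $\mathcal G$. All mixed cumulants of $(G,N)$ vanish, the one of order two by orthogonality. Both variables have an exponential moment, so they are independent. The variables $G$ and $N$ range over linear spaces, so the two families are independent. The residuals $N$ are dense in $\mathcal L\ominus\mathcal G$. Hence $X$ has a Gaussian factor, contrary to assumption.

\emph{Step 2: a sufficient condition for injectivity.} Write $(\tau^sb)_k=b_{k+s}$, so that $S_s=(\tau^sb*X)_0$. Let $E(b)$ be the closed span of the vectors $\Lambda_r(\tau^sb,\tau^{s'}b)$ with $r\ge2$ and $0<s<s'$.

Take $u$ supported on $\{s,s'\}$, so that $u^\circ=0$. By \eqref{eq:cancel}, the Taylor term of degree $r\ge2$ of $\KK d$ at the origin is
\[
\frac{(2^r-2)\I^r}{r!}\cum\big((d*X)_0,u\cdot S,\dots,u\cdot S\big).
\]
Reading off the coefficient of $u_su_{s'}^{r-1}$ shows that if $\KK d=0$, then $d$ annihilates $E(b)$. So $\KK$ is injective whenever $E(b)=\ell_0^\infty$.

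\emph{Step 3: genericity.} Let $\mathcal V$ be the countable set of filters with finitely many nonzero basis coefficients, all rational. It is dense in both $\ell^1$ and $\WW$. For $v\in\mathcal V$, $r\ge2$ and $j\ge1$, the set
\[
O(v,r,j)=\{b:\operatorname{dist}(\Lambda_r(v,v),E(b))<1/j\}
\]
is open in both spaces, by continuity of $\Lambda_r$.

To show that it is dense, take $b\in\mathcal V$ and add two faint, distant copies of $v$:
\[
b^{(M)}=b+\varepsilon(\tau^{-M}v+\tau^{-3M}v),\qquad\varepsilon=M^{-\gamma-1}.
\]
Then $b^{(M)}\to b$ in $\WW$ as $M\to\infty$, and
\[
\tau^Mb^{(M)}=\tau^Mb+\varepsilon v+\varepsilon\tau^{-2M}v,\qquad
\tau^{3M}b^{(M)}=\tau^{3M}b+\varepsilon\tau^{2M}v+\varepsilon v .
\]
The pieces of the first filter sit near the lags $-M,0,2M$. Those of the second sit near $-3M,-2M,0$.

Expand $\Lambda_r(\tau^Mb^{(M)},\tau^{3M}b^{(M)})$ multilinearly. One term is $\varepsilon^r\Lambda_r(v,v)$. Every other term involves two pieces at distance at least $M-C$. By (B1) such a term is smaller than every power of $1/M$, uniformly in $k$. Hence
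\[
\varepsilon^{-r}\Lambda_r(\tau^Mb^{(M)},\tau^{3M}b^{(M)})\to\Lambda_r(v,v)\quad\text{in }\ell_0^\infty,
\]
and $b^{(M)}\in O(v,r,j)$ for large $M$.

By Baire's theorem the intersection of all the sets $O(v,r,j)$ is a dense $G_\delta$ in either space. On it, $E(b)=\ell^\infty_0$ by Step 1. Step 2 and Proposition~\ref{prop:eq}(a) complete the proof.

\medskip
(b) Let $U=d*X$ be a Gaussian factor.

\emph{Case 1: $S$ is uncorrelated with $U$ at all lags.} Then $S_t\in\mathcal L\ominus\mathcal G$, so $U$ is independent of $Z$. The function $\tilde d$ is nonzero on an interval and $b$ has full spectral support. Proposition~\ref{prop:eq}(b) applies.

\emph{Case 2: $S$ is correlated with $U$.} Put
\[
Q_k=\E[X_kU_0],\qquad f_k=\E[U_kU_0],\qquad f'_k=\E[S_kU_0].
\]
These sequences are summable, the first in the supremum norm, and $f'\neq0$. Take $\varepsilon>0$ with $\varepsilon\sum_k|f_k|<1$. The sequence $\varepsilon(\delta-\varepsilon f)^{-1}$ is summable and has a positive Fourier transform. Let $W$ be a centred Gaussian series with this autocovariance, independent of everything else. Define
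\[
X^\dagger=X+Q*W,\qquad b^\dagger=b-\varepsilon f'*d,\qquad \Xi=\varepsilon U-(\delta-\varepsilon f)*W .
\]
We have $d*X^\dagger=U+f*W$ and $b*X^\dagger=S+f'*W$. Therefore
\[
Z=b^\dagger*X^\dagger+e^\dagger,\qquad e^\dagger=e+f'*\Xi .
\]

Since $f$ is symmetric, $\E[X^\dagger_k\Xi_0]=\varepsilon Q_k-\varepsilon Q_k=0$. Split $X^\dagger$ into its component in $\mathcal L\ominus\mathcal G$ and its component in the closed span of $(U,W)$. The first component is independent of $(U,W,e)$. The second is jointly Gaussian with $\Xi$ and uncorrelated with it. Hence $X^\dagger$ is independent of $(\Xi,e)$, and the new model satisfies (A1) and (A2).

The same readings have errors $\epsilon_i-(Q*W)_{t_i}(x_i)$ in the new model, so (A3) holds too. The cross-spectrum $\tilde f'$ vanishes wherever $\tilde d$ does, and it is not identically zero. Thus $f'*d\ne0$ and $b^\dagger\ne b$. The spectral density of $X^\dagger$ dominates that of $X$, so injectivity is preserved. Case 2 uses neither (B1) nor full spectral support. \qed

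\subsection{Auxiliary lemmas}

In this subsection (B2) holds and $V_0$ is not constant. For $q\ge0$ define
\[
\bar V(q)=\frac{\E[V_0e^{-qV_0/2}]}{\E[e^{-qV_0/2}]},\qquad h(q)=\bar V(q)-\bar V(4q).
\]
The derivative of $\bar V$ is minus half the variance of $V_0$ under a tilted law. Hence $0<h(q)\le1$ for $q>0$.

For $\operatorname{Re}q\ge0$, the denominator differs from its value at $\operatorname{Re}q$ by at most $|\operatorname{Im}q|/2$. Also $\E V_0^2<\infty$. So for each $R$ there is a sector $\{0<|q|<R,\ |\arg q|<\vartheta\}$ on which $h$ is analytic and $|h(q)|\le C|q|$.

\begin{lemma}\label{lem:dilate}
Let $(\alpha_i)$ be bounded and let $q_i\ge0$ satisfy $\sum_iq_i^{1/2}<\infty$. Suppose $\sum_i\alpha_ih(tq_i)=0$ for all $t\in(0,1]$. Then $\sum_{i:q_i=q}\alpha_i=0$ for every $q>0$.
\end{lemma}

\begin{proof}
By the sector bound, the series is analytic in $t$ on $(0,\infty)$. It therefore vanishes for all $t>0$. For $1/2<x<1$, integrate it against $t^{-x-1}$. Fubini's theorem gives
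\[
\Big(\sum_i\alpha_iq_i^x\Big)\int_0^\infty h(t)t^{-x-1}\,dt=0,
\]
and the integral is finite and positive. The Dirichlet series is analytic for $\operatorname{Re}x>1/2$, so it vanishes for all $x>1/2$.

The $q_i$ accumulate only at zero. If the claim failed, there would be a largest $q>0$ with nonzero total coefficient. Dividing the Dirichlet series by $q^x$ and letting $x\to\infty$ gives a contradiction.
\end{proof}

Let $v_l(u)=\sum_su_sc_{s-l}$ and $q_l(u)=\ip{v_l(u)}{\Gamma v_l(u)}$. For a bounded real array $a=(a_{ls})$ put
\[
a_l(u)=\sum_sa_{ls}u_s,\qquad F_a(u)=\sum_la_l(u)\,h(q_l(u)).
\]
Write $\sigma_m=\ip{c_m}{\Gamma c_m}$, so that $\sum_m\sigma_m^{1/2}<\infty$. On $\mathcal U_A$,
\begin{equation}\label{eq:dom}
q_l(u)+h(q_l(u))\le C\sum_{s\in A}\sigma_{s-l},
\end{equation}
with $C$ independent of $A$. Hence $F_a$ is continuous there and bounded by $C\|a\|_\infty$.

\begin{lemma}\label{lem:formula}
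Let $d\in\ell^1$, $y=\Psi^\star d$ and $a_{ls}=\ip{y_{-l}}{g_{s-l}}$. Then $\KK d(u)=-2\I\{F_a(u)-F_a(u^\circ)\}$.
\end{lemma}

\begin{proof}
We have $(d*X)_0=\sum_l\ip{y_{-l}}{\xi_l}$ and $u\cdot S=\sum_l\ip{v_l(u)}{\xi_l}$. Apply \eqref{eq:cancel} to each term of the first sum, and cancel the factors belonging to the other innovations. Gaussian integration by parts, conditionally on $V_l$, gives
\[
\E_u\ip{y_{-l}}{\xi_l}=\I\ip{y_{-l}}{\Gamma v_l(u)}\bar V(q_l(u))=\I\,a_l(u)\bar V(q_l(u)).
\]
Sum over $l$ and apply $\CC$.
\end{proof}

Suppose now that at least two of the $\sigma_m$ are positive. Let $m_1$ be the smallest maximiser of $\sigma_m$. Let $m_2$ be the largest maximiser if this differs from $m_1$, and otherwise any other index with $\sigma_{m_2}>0$. In both cases $(\sigma_{m_1-l},\sigma_{m_2-l})\ne(\sigma_{m_1},\sigma_{m_2})$ for $l\ne0$. The coefficient of $u_s^2$ in $q_l$ is $\sigma_{s-l}$. Consequently
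\begin{equation}\label{eq:distinct}
q_l\ne q_0\ \text{ as quadratic forms in }(u_{m_1},u_{m_2}),\qquad l\neq0 .
\end{equation}
Fix a third integer $m_3$. Let $A(l,s)=\{l+m_1,l+m_2,s\}$ if this set has three elements, and $A(l,s)=\{l+m_1,l+m_2,l+m_3\}$ otherwise.

\begin{lemma}\label{lem:stable}
There is $\kappa_0>0$, depending only on $r_0$, $\Gamma$, $c$ and the law of $V_0$, with the following property. If $a$ is a bounded array and $|a_{ls}|\ge\|a\|_\infty/2$, then
\[
\|F_a-f\|_{A(l,s)}\ge\kappa_0\|a\|_\infty
\]
for every function $f$ that depends on at most one coordinate of $u$.
\end{lemma}

\begin{proof}
The statement is invariant under scaling and under a common shift of both indices. If it fails, there are arrays $a^{(j)}$ and indices $s_j$ with $\|a^{(j)}\|_\infty=1$ and $|a^{(j)}_{0s_j}|\ge1/2$, such that the distance on $\mathcal U_{A(0,s_j)}$ from $F_{a^{(j)}}$ to the functions of one coordinate tends to zero.

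Identify all the cubes with $[-r_0,r_0]^3$. The functions of one coordinate form a union of three closed subspaces of $L^2$. Hence any continuous pointwise limit of the uniformly bounded functions $F_{a^{(j)}}$ depends on at most one coordinate. After passing to a subsequence, either $s_j$ is constant or $|s_j|\to\infty$.

\emph{Case 1: $s_j=s$.} Along a further subsequence, $a^{(j)}\to a$ entrywise, with $|a_{0s}|\ge1/2$. By \eqref{eq:dom}, $F_{a^{(j)}}\to F_a$ pointwise, so $F_a$ depends on at most one coordinate. Let $u,u'$ be points of the cube that agree in that coordinate. The equality $F_a(\sqrt tu)=F_a(\sqrt tu')$ gives
\[
\sum_la_l(u)h(tq_l(u))-\sum_la_l(u')h(tq_l(u'))=0,\qquad0<t\le1 .
\]
Consider the following polynomials in the five free coordinates of $(u,u')$:
\[
q_0(u),\qquad q_0(u)-q_l(u)\quad(l\ne0),\qquad q_0(u)-q_l(u')\quad(l\in\ZZ).
\]
None is identically zero. For the second family this is \eqref{eq:distinct}. For the others, $q_0(u)$ contains both $u_{m_1}^2$ and $u_{m_2}^2$ with positive coefficients, and at most one of these coordinates is shared with $u'$.

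So for almost every $(u,u')$, the value $q_0(u)$ is positive and occurs only once in the two sums. Lemma~\ref{lem:dilate} gives $a_0(u)=0$ for almost every $u$. Then $a_{0s}=0$, a contradiction.

\emph{Case 2: $|s_j|\to\infty$.} Write $u=(v,w)$, where $v$ holds the coordinates at $m_1,m_2$ and $w$ is the coordinate at $s_j$. By \eqref{eq:dom}, the terms of $F_{a^{(j)}}$ with $l$ far from both $0$ and $s_j$ have a uniformly small sum. Extract a subsequence along which the three relevant entries of rows $l$ and $s_j+l$ converge, for every fixed $l$. Since $c_m\to0$ as $|m|\to\infty$, the pointwise limit is
\[
F(v,w)=\sum_l(\alpha_l\cdot v+\varrho_lw)\,h(q_l(v))+\sum_l(\alpha_l'\cdot v+\varrho_l'w)\,h(w^2\sigma_{-l}).
\]
The coefficients are bounded and $|\varrho_0|\ge1/2$. The second sum is $O(w^2)$, so
\[
\partial_wF(v,0)=\sum_l\varrho_l\,h(q_l(v)).
\]
Because $F$ depends on at most one coordinate, this derivative is constant in $v$. It vanishes at $v=0$, and hence everywhere. By \eqref{eq:distinct} we can choose $v$ such that $q_0(v)$ is positive and differs from every other $q_l(v)$. Lemma~\ref{lem:dilate}, applied along $\sqrt tv$, gives $\varrho_0=0$. This is again a contradiction.
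\end{proof}

\subsection{Proof of Theorem \ref{thm:obs}}

(ii)$\Rightarrow$(i) is Proposition~\ref{prop:eq}(a).

(iii)$\Rightarrow$(ii). Infinitely many $g_m$ are nonzero, so infinitely many $\sigma_m$ are positive. Suppose $\KK d=0$. The function $F_a(u^\circ)$ depends on at most one coordinate, so Lemmas~\ref{lem:formula} and \ref{lem:stable} give $a=0$. Each $(\Psi^\star d)_l$ is then orthogonal to every $g_m$. Hence $\Psi^\star d=0$ and $d=0$.

(i)$\Rightarrow$(iii). If $V_0$ is constant, then $X$ is Gaussian and $S=b*X$ is a Gaussian factor. If $S\ne0$, Case 2 in the proof of Theorem~\ref{thm:generic}(b) shows that $b$ is not identified. If $S=0$, Proposition~\ref{prop:eq}(b) with $d=b$ gives the same conclusion.

Now suppose that some $y\ne0$ is orthogonal to every $g_m$. Let $d$ be the filter such that $\Psi^\star d$ equals $y$ at lag zero and vanishes at other lags. Then $\tilde d$ has no zeros and $(d*X)_0=\ip y{\xi_0}$. Given $\{V_t\}$, this variable is jointly Gaussian with $S$, and its covariance with $S_m$ is $V_0\ip y{g_m}=0$. Since $e$ is independent of $X$, it follows that $\E[(d*X)_0\mid Z]=0$. By Proposition~\ref{prop:eq}(b), $b$ is not identified. \qed

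\subsection{Proof of Theorem \ref{thm:cons}}

\emph{Step 1: a moment bound.} By (C1) and $b\in\ell^1$, the sequence $\|Z_t-Z'_t\|_{L^{2p}}$ is summable. Fix $k$ and $u\in2\,\mathcal U_A$. Let $W_i$ be one of $\chi_{t_i}(u)$, $Z_{t_i}\chi_{t_i}(u)$ and $X_{t_i}(x_i)\chi_{t_i+k}(u)$. We have
\[
|\chi_t-\chi_t'|\le2r_0\sum_{s\in A}|Z_{t+s}-Z'_{t+s}|.
\]
By H\"older's inequality, replacing $\zeta_l$ by an independent copy therefore changes $W_i$ by at most $\vartheta_{t_i-l}$ in $L^p$, where $\sum_t\vartheta_t\le C$ uniformly in $k$, $A$ and $u$.

Decompose $\sum_iw_i(W_i-\E W_i)$ into martingale differences for the filtration $\sigma(\zeta_j:j\le l)$. The $l$th difference has $L^p$ norm at most $\sum_i|w_i|\vartheta_{t_i-l}$. The times $t_i$ are distinct, so the inequalities of Burkholder and Young give
\begin{equation}\label{eq:moment}
\Big\|\sum_iw_i(W_i-\E W_i)\Big\|_{L^p}^2\le C\sum_l\Big(\sum_i|w_i|\vartheta_{t_i-l}\Big)^2\le C\sum_iw_i^2 .
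\end{equation}

Both $w_i=|I_i|$ and $w_i=\int_{I_i}\psi_j$ satisfy $\sum_iw_i^2\le\Delta$. The contribution of the measurement errors is bounded by (C2). By (C1), replacing $\mu_k^X$ on each $I_i$ by its value at $x_i$ costs at most $C\Delta^{1/2}$ in the supremum norm. Hence, uniformly in $u$, $|k|\le L$ and $j$,
\begin{equation}\label{eq:coef}
\|\hat\varphi-\varphi\|_{L^p}+\|\hat\mu^Z-\mu^Z\|_{L^p}+\|\ip{\hat\mu_k^X-\mu_k^X}{\psi_j}\|_{L^p}\le C\Delta^{1/2}.
\end{equation}

\emph{Step 2: uniformity in the filter.} By the Cauchy--Schwarz inequality,
\[
\Big|\sum_{|k|\le L}\ip{d_k}{\hat\mu^X_k-\mu^X_k}\Big|\le\|d\|_\WW\Big(\sum_{|k|\le L}\sum_j\frac{|\ip{\hat\mu^X_k-\mu^X_k}{\psi_j}|^2}{(1+|k|)^{2\gamma}j^{2\beta}}\Big)^{1/2}.
\]
The last factor has $L^p$ norm at most $C\Delta^{1/2}$, by \eqref{eq:coef} and Minkowski's inequality. The omitted lags $|k|>L$ contribute at most $C\|d\|_\WW L^{1/2-\gamma}\le C\|d\|_\WW\Delta^{1/2}$. Also $|\bar\varphi|\ge1/4$ and $|\bar\varphi-\varphi|\le2|\hat\varphi-\varphi|$. Together these give
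\[
\big|\hat N_d(u)-\E_u[Z_0-(d*X)_0]\big|\le(1+\|d\|_\WW)\,T(u),
\]
where $T(u)$ does not depend on $d$ and $\|T(u)\|_{L^p}\le C\Delta^{1/2}$.

Apply $\CC$ and use Proposition~\ref{prop:eq}(a). There are at most $(2L+1)^3$ sets $A$. Bounding the $p$th power of their maximum by the sum, and using Jensen's inequality on each cube, we obtain
\begin{equation}\label{eq:unif}
|\CC\hat N_d-\KK(b-d)|_L\le(1+\|d\|_\WW)\,T_n\quad\text{for all }d\in\WW,\qquad\|T_n\|_{L^p}\le C\rho .
\end{equation}

\emph{Step 3: conclusion.} Let $M\ge1$. The event $T_n\le M\rho$ has probability at least $1-CM^{-p}$. On this event, compare the criterion \eqref{eq:est} at $\hat b$ and at $b$. By \eqref{eq:unif}, $\|\hat b\|_\WW\le CM$ and $|\CC\hat N_{\hat b}|_L\le CM\rho$. A second use of \eqref{eq:unif} yields
\begin{equation}\label{eq:basic}
\|\hat b-b\|_\WW\le CM,\qquad|\KK(\hat b-b)|_L\le CM^2\rho .
\end{equation}
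The constants depend only on $p$, $K_p$, $\beta$, $\gamma$, $r_0$ and a bound for $\|b\|_\WW$.

As $\Delta\to0$ we have $L\to\infty$. We also have $\rho\to0$, because $p(2\gamma-1)>6$. Consider any deterministic sequence of filters that satisfies the two bounds in \eqref{eq:basic} for a fixed $M$. It is relatively compact in $\ell^1$, and its limit points lie in $\WW$. Each map $d\mapsto\|\KK d\|_A$ is continuous on $\ell^1$, so every limit point lies in the kernel of $\KK$ and is zero. Hence the supremum of $\|d\|_1$ over filters obeying these bounds tends to zero. Since $M$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

(a) Put $\theta=2\mathsf r$. Since $\nu\ge\beta$, we have $\theta<1/2$. We first show that
\begin{equation}\label{eq:interp}
\sup_m|\ip y{g_m}|\le t\quad\text{and}\quad\|y\|_{(\beta)}\le N\qquad\Longrightarrow\qquad\|y\|\le Ct^\theta N^{1-\theta}.
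\end{equation}
Indeed, (D1) gives $\|y\|\le C(tJ^{\nu+1/2}+NJ^{-\beta})$ for large $J$. If $N/t$ is large, take $J\asymp(N/t)^{1/(\nu+\beta+1/2)}$. Otherwise use $\|y\|\le N$. Inequality \eqref{eq:interp} also shows that infinitely many $g_m$ are nonzero, so Lemma~\ref{lem:stable} applies. Its constant is the same throughout $\mathcal M$.

By \eqref{eq:Psi}, $\Psi^\star$ and its inverse are bounded on $\WW$ and on $\ell^1$, uniformly over $\mathcal M$. In particular $\|b\|_\WW$ is uniformly bounded, and \eqref{eq:basic} holds uniformly. Fix $M$, work on the event where \eqref{eq:basic} holds, and let constants depend on $M$.

Put $y=\Psi^\star(\hat b-b)$ and $a_{ls}=\ip{y_{-l}}{g_{s-l}}$. Then
\[
\|y_l\|_{(\beta)}\le C(1+|l|)^{-\gamma},\qquad|a_{ls}|\le C(1+|l|)^{-\gamma}(1+|s-l|)^{-\gamma}.
\]
Choose $(l,s)$ with $|a_{ls}|\ge\|a\|_\infty/2$. If $A(l,s)\subset[-L,L]$, then Lemmas~\ref{lem:formula} and \ref{lem:stable} and \eqref{eq:basic} give $\|a\|_\infty\le C\rho$. Otherwise, for large $L$, we have $\max(|l|,|s-l|)\ge L/3$. In that case $\|a\|_\infty\le CL^{-\gamma}\le C\rho$.

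Apply \eqref{eq:interp} to each $y_l$. Since $\gamma(1-\theta)>1$,
\[
\|\hat b-b\|_1\le C\sum_l\|y_l\|\le C\rho^\theta\sum_l(1+|l|)^{-\gamma(1-\theta)}\le C\rho^\theta .
\]
Finally,
\[
\rho^\theta=n^{-\mathsf r\{1-6/(p(2\gamma-1))\}+o(1)},
\]
which is $o(n^{-\mathsf r+\eta})$ for large $p$. Let $n\to\infty$ and then $M\to\infty$.

\medskip
(b) Choose a basis function $\psi$ with $\ip{c_m}\psi\ne0$ for some $m$. Let $J=\lceil n^{1/(2\beta+2\nu+1)}\rceil$. Intersect the subspace in (D2) with $\psi^\perp$, which leaves dimension at least $J-1$. By a volume comparison, its ball of radius $\varepsilon J^{-\beta}$ contains a set $\mathcal Y$ of $2^{J-1}$ points at mutual distance at least $\varepsilon J^{-\beta}/2$. For small $\varepsilon$, every $y\in\mathcal Y$ has $\|y\|_{(\beta)}\le1$.

\emph{The models.} For $y\in\mathcal Y\cup\{0\}$ put
\[
U_t=\ip y{\xi_t},\qquad X_t^y=\xi_t-U_t\psi,\qquad b_m^y=c_m+\ip{c_m}\psi\,y .
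\]
Since $y\perp\psi$, we have $b^y*X^y=c*\xi$. All these models therefore share the same response. Here $\Psi$ has a single lag. Its adjoint and the adjoint of its inverse are $v\mapsto v\mp\ip v\psi y$. So (A1), (A2), (B2), (C1) and \eqref{eq:Psi} hold with constants independent of $y$ and $n$.

Let $\bar U_t=\E[U_t\mid Z,\{V_s\}]$, and let $\{N_t\}$ be i.i.d.\ standard normal, independent of everything else. Define contaminated curves and readings by
\[
W^y_t=\xi_t+(N_t-\bar U_t)\psi=X_t^y+(U_t-\bar U_t+N_t)\psi,\qquad Y_i=W^y_{t_i}(x_i).
\]
Given $\{V_s\}$, the series $U$ and $Z$ are jointly Gaussian. Given also $Z$, the residuals $U_{t_i}-\bar U_{t_i}$ are therefore centred Gaussian, with covariance matrix at most $\ip y{\Gamma y}\operatorname{diag}(V_{t_i})$. This proves (A3). It also bounds the conditional $p$th moment in (C2) by $C\{\sum_iw_i^2(1+V_{t_i})\}^{p/2}$. Minkowski's inequality then gives (C2). Thus all the models lie in $\mathcal M$ when its constants are large enough.

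\emph{Their divergences.} Given $\{V_s\}$, a finite combination $\sum_mw_mZ_m$ has variance at least $\sigma_e^2\sum_mw_m^2$. Its covariance with $U_0$ is $V_0\sum_mw_m\ip y{g_m}$. Hence, by (D2),
\[
\E\bar U_0^2\le\sigma_e^{-2}\,\E V_0^2\sum_m\ip y{g_m}^2\le C\varepsilon^2J^{-2\nu-2\beta}.
\]
Reveal the series $\xi$, $V$ and $Z$, and the complete curves $W_{t_1}^y,\dots,W^y_{t_n}$. The law of $(\xi,V,Z)$ does not depend on $y$. Given these, the curves amount to $n$ independent normal variables with means $-\bar U_{t_i}$ and unit variance. The Kullback--Leibler divergence of model $y$ from model $0$ is therefore
\[
\tfrac n2\,\E\bar U_0^2\le C\varepsilon^2J .
\]

By Fano's inequality \citep[see][Chapter 2]{tsybakov}, every rule for selecting $y\in\mathcal Y$ has maximal error probability at least
\[
1-\frac{C\varepsilon^2J+\log2}{(J-1)\log2}.
\]
This exceeds $1/2$ for small $\varepsilon$ and large $n$. For distinct $y,y'\in\mathcal Y$,
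\[
\|b^y-b^{y'}\|_1=\|y-y'\|\sum_m|\ip{c_m}\psi|\ge2\kappa n^{-\mathsf r}
\]
for some $\kappa>0$. An estimator with error below $\kappa n^{-\mathsf r}$ would select $y$ correctly, and the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:random}}

Since $\E\|c\|_\WW^2<\infty$, we have $c\in\WW$ almost surely. Put $s=\alpha+\beta_1+1/2$, so that $\nu=s+\gamma_1$. For $y\in\HH$ let $v_j=\lambda_jj^{-\beta_1-1/2}\ip y{\psi_j}$. Then $|v_j|\asymp j^{-s}|\ip y{\psi_j}|$ and
\[
\ip y{g_m}=(1+|m|)^{-\gamma_1-1/2}\sum_jN_{mj}v_j .
\]

We use the following bounds of \citet[Theorem II.13]{davidson}. For an $M\times M'$ standard Gaussian matrix, the largest singular value exceeds $\sqrt M+\sqrt{M'}+t$ with probability at most $e^{-t^2/2}$. If $M\ge M'$, the smallest falls below $\sqrt M-\sqrt{M'}-t$ with probability at most $e^{-t^2/2}$. By the Borel--Cantelli lemma, the following hold almost surely for all large $J$ and all $i\ge0$.
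\begin{enumerate}
\item The block of $(N_{mj})$ with $1\le m\le4J$ and $j\le J$ has smallest singular value at least $\sqrt J/2$.
\item The block with $1\le m\le4J$ and $2^iJ<j\le2^{i+1}J$ has norm at most $C(2^iJ)^{1/2}$.
\item The block with $2^iJ<|m|\le2^{i+1}J$ and $J<j\le5J$ has norm at most $C(2^iJ)^{1/2}$.
\end{enumerate}

Let $P_J$ be the projection on $\psi_1,\dots,\psi_J$. The part of $v$ with $2^iJ<j\le2^{i+1}J$ has norm at most $C(2^iJ)^{-s-\beta}\|y\|_{(\beta)}$. Properties 1 and 2 therefore give
\[
J^{1/2-s}\|P_Jy\|\le CJ^{\gamma_1+1/2}\Big(\sum_{m=1}^{4J}\ip y{g_m}^2\Big)^{1/2}+CJ^{1/2-s-\beta}\|y\|_{(\beta)} .
\]
Together with $\|y-P_Jy\|\le J^{-\beta}\|y\|_{(\beta)}$, this proves (D1).

For (D2), consider the vectors in the span of $\{\psi_j:J<j\le5J\}$ that are orthogonal to $g_m$ for all $|m|\le J$. They form a space of dimension at least $4J-(2J+1)\ge J$. On this space, property 3 gives
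\[
\sum_m\ip y{g_m}^2\le C\sum_{i\ge0}(2^iJ)^{-2\gamma_1}J^{-2s}\|y\|^2\le CJ^{-2\nu}\|y\|^2 .
\]
This proves (D2). \qed

\end{document}
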